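# How Far a Phase Oracle Can Beat the Cramér-Rao Bound: A Sharp Low-Noise Trade-off in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—For phase retrieval with an oracle that supplies the global phase, Balan and Bekkerman proved a Cramér-Rao bound that depends on the estimator. This paper determines how far the variance of an exactly unbiased, possibly randomized, estimator can fall below the pseudoinverse of the Fisher Information Matrix. We fix a phase retrievable frame, a unit signal and a direction orthogonal to it. The noise has small level $\sigma$ and is either log-normal (with no vanishing frame coefficient) or additive Gaussian (with known signal norm). If the mean square error may be as large as $R\ge C\sigma^2$, the largest relative deficit has exact order $\min\{1,R/(\sigma\sqrt{\log(1/\sigma)})\}$. With mean square error $O(\sigma\sqrt{\log(1/\sigma)})$, the variance can be made smaller than any prescribed power of $\sigma$ in $n-1$ such directions at once, and in no more.**

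## I. Introduction

Let $n\ge2$ and let $\mathcal F=\{f_1,\dots,f_m\}\subset\mathbb C^n$ be a phase retrievable frame. Thus $\beta(x)=(|\langle x,f_k\rangle|^2)_{1\le k\le m}$ determines $x$ up to a global phase. To score an estimate $o$, one usually rotates it towards the true signal first:
$$\varphi(o,x)=\operatorname{sgn}(\langle x,o\rangle)\,o,\qquad \operatorname{sgn}z=z/|z|,\quad \operatorname{sgn}0=1.$$
This is the oracle-based setup of Balan and Bekkerman [1]. They found that the Cramér-Rao Lower Bound (CRLB) for this setup contains a matrix that depends on the estimator. This leaves open whether the customary benchmark, the pseudoinverse of the Fisher Information Matrix (FIM), is valid at least for accurate estimators.

We find the exact order of accuracy at which it stops being valid in directions orthogonal to the signal. The failure comes from the identity
$$x=\sum_{j=1}^n|\langle x,u_j\rangle|\,\varphi(u_j,x),\tag{1.1}$$
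which holds for every orthonormal basis $(u_j)$. An estimator that outputs a multiple of one random basis vector makes the oracle supply, on average, all $n$ phases.

### A. The Two Measurement Models

Let $S$ be the unit sphere of $\mathbb C^n$ and let $Z$ be a standard Gaussian vector in $\mathbb R^m$. We consider:

- **Model M** (multiplicative noise): $y_k=\beta_k(x)e^{\sigma Z_k}$, with $x\in\mathcal X=\mathbb C^n$.
- **Model A** (additive noise, known norm): $y_k=\beta_k(x)+\sigma Z_k$, with $x\in\mathcal X=S$.

The norm is fixed in Model A because of a standard analyticity obstruction. Under additive noise, finite variance makes $t\mapsto\mathbb E_{tx}|\langle x,o\rangle|$ entire, whereas unbiasedness on all of $\mathbb C^n$ would make it equal to $|t|\,\|x\|^2$.

### B. Oracle-Based Estimation

An estimator $o$ is a measurable $\mathbb C^n$-valued function of $y$ and of independent auxiliary randomness. It is *unbiased* if
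$$\mathbb E_x[\varphi(o,x)]=x\qquad\text{for all }x\in\mathcal X.\tag{1.2}$$
In Model M this is exactly the condition of [1]. The mean square error is $\mathrm{MSE}(x)=\mathbb E_x\|\varphi(o,x)-x\|^2$.

Our lower bounds allow randomization, and our examples use it. If every frame vector is measured twice, the examples can be made functions of the data alone. Indeed, the ratio (Model M) or difference (Model A) of two nonzero repeated measurements is atomless, ancillary, and independent of the sufficient statistic.

## II. Existing Results

### A. Notations

The product $\langle\cdot,\cdot\rangle$ is linear in its first argument. Gradients and covariances refer to the real product $u\cdot v=\operatorname{Re}\langle u,v\rangle$ on $\mathbb C^n=\mathbb R^{2n}$.

Fix $x_0\in S$. In Model M assume $\beta_k(x_0)\neq0$ for all $k$. Let
$$H=\{\eta:\langle\eta,x_0\rangle=0\}.$$
A *Lagrangian subspace* of $H$ is the real span of an orthonormal basis of $H$. It has real dimension $n-1$.

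In Model M put $T=H\oplus\mathbb Rx_0$ and $\mu=\log\beta$. In Model A put $T=H$ and $\mu=\beta$. Let $D$ be the derivative of $\mu$ at $x_0$, composed with the orthogonal projection onto $T$. The FIM is $\mathbb I=\sigma^{-2}D^TD$. For an unbiased estimator and $\eta\in H$ we compare
$$V(\eta)=\mathbb E_{x_0}\big[(\varphi(o,x_0)\cdot\eta)^2\big]\qquad\text{and}\qquad Q(\eta)=\eta\cdot\mathbb I^\dagger\eta .$$
We write $\tau=\sqrt{\log(1/\sigma)}$. Positive constants $c,C$ may depend on $\mathcal F$, $x_0$ and fixed exponents, but never on $\sigma$ or on the estimator.

### B. Existing FIM and CRLB Results

A frame is phase retrievable if and only if
$$\ker d\beta(x)=\mathbb R\,ix\qquad\text{for all }x\ne0\tag{2.1}$$
(see [2] and [3, Theorem 3.4]). Hence $Q(\eta)\asymp\sigma^2\|\eta\|^2$ on $H$.

The pseudoinverse $\mathbb I^\dagger$ is proposed as a bound in [4]. It also results from taking the signal as its own reference, as in [3]. The bound proved in [1, Theorem 3.3] for regular models is
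$$\operatorname{Cov}[\varphi(o,x_0)]\succeq(I-\Delta)\,\mathbb I^\dagger\,(I-\Delta),\tag{2.2}$$
where $\Delta\succeq0$ is the expected Hessian of $x\mapsto|\langle x,o\rangle|$ at $x_0$.

The intrinsic bounds of Smith [5] and Boumal [6] replace such a factor by curvature corrections, which here have order $\sigma^4$. These bounds come from a small-error analysis, as stressed in [7]. The recent higher-order expansions in [8] assume a stochastic expansion of the estimator. None of these results controls rare outputs that are almost orthogonal to the signal, where the Hessian above is unbounded. Those outputs decide our problem.

Our constructions use three known tools: splitting a Gaussian observation into independent copies [9], removing bias by adding imaginary noise [10], and the spectrum of the cosine transform [11].

## III. Main Results

We begin with an explicit example, valid at every noise level.

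**Proposition 3.1:** Consider Model M with any $\sigma>0$.

1. If $f_1,\dots,f_n$ is an orthonormal basis and $J$ is uniform on $\{1,\dots,n\}$, then $o=n\,e^{-\sigma^2/8}\sqrt{y_J}\,f_J$ is unbiased. Its covariance is finite and has rank at most $n$ at every signal.
2. Suppose $\mathcal F$ is a union of orthonormal bases. Let $x\neq0$ have realification $\xi\in\mathbb R^{2n}$. Any matrix $B\succeq0$ that lies below the covariance at $x$ of every unbiased estimator of finite variance is a multiple of $\xi\xi^T$.

For such frames, a positive semidefinite bound that holds for all unbiased estimators has rank at most one, although $\mathbb I^\dagger$ has rank $2n-1$. The estimator above is not consistent as $\sigma\to0$. The next theorem shows that sufficiently accurate estimators do obey the pseudoinverse bound on $H$, up to a small relative error.

**Theorem 3.2:** In either model there are $C,\sigma_0>0$ such that the following holds for $\sigma<\sigma_0$. Every unbiased estimator with $M=\mathrm{MSE}(x_0)<\infty$ satisfies, for all $\eta\in H$,
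$$V(\eta)\ \ge\ \left(1-\frac{C\,M}{\sigma\sqrt{\log(1/\sigma)}}\right)Q(\eta)\tag{3.1}$$
and
$$V(\eta)+V(i\eta)\ \ge\ \sigma^2\|\eta\|^2/C.\tag{3.2}$$

The third result shows that (3.1) is sharp, including the logarithm, for every phase retrievable frame.

**Theorem 3.3:** Consider either model, and let $\Lambda\subset H$ be a Lagrangian subspace.

1. For every $q\ge4$ and all sufficiently small $\sigma$, there is an unbiased estimator with
$$\sup_{x\in S}\mathrm{MSE}(x)\le C_q\,\sigma\tau,\qquad V(\eta)\le C_q\,\sigma^q\|\eta\|^2\quad(\eta\in\Lambda).$$
2. For all sufficiently small $\sigma$ and every $\theta\in[0,1]$, there is an unbiased estimator with
$$\sup_{x\in S}\mathrm{MSE}(x)\le C(\sigma^2+\theta\sigma\tau),\qquad V(\eta)\le(1-\theta+C\sigma^2)\,Q(\eta)\quad(\eta\in\Lambda).$$

The dimension $n-1$ is maximal. A real subspace of $H$ of dimension $n$ contains a nonzero pair $\eta,i\eta$, and then (3.2) applies.

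**Corollary 3.4:** Fix $0\ne\eta\in H$. Let $\delta(R)$ be the supremum of $1-V(\eta)/Q(\eta)$ over unbiased estimators with $\sup_S\mathrm{MSE}\le R$. For small $\sigma$, uniformly in $R\ge C\sigma^2$,
$$\delta(R)\asymp\min\left\{1,\ \frac{R}{\sigma\sqrt{\log(1/\sigma)}}\right\}.$$

In particular, estimators with mean square error $O(\sigma^2)$ can fall below $Q(\eta)$ by order $\sigma^3/\tau$ for unit $\eta$. This is larger than the curvature corrections of order $\sigma^4$.

## IV. Proofs of the Main Results

Auxiliary symbols are local to each subsection. In subsections B–D, $\sigma$ is sufficiently small.

### A. Proof of Proposition 3.1

We have $\varphi(o,x)=n\,e^{\sigma Z_J/2-\sigma^2/8}\langle x,f_J\rangle f_J$. This vector has mean $x$ and finite variance. It lies in the real span $E$ of the vectors $\langle x,f_j\rangle f_j$, $1\le j\le n$. This proves the first claim.

For the second claim, a vector $v$ in the range of $B$ lies in the space $E$ associated with each basis in $\mathcal F$. So $\langle v,f_k\rangle$ is a real multiple of $\langle x,f_k\rangle$ for every $k$. This gives $d\beta(x)[iv]=0$, and (2.1) yields $v\in\mathbb Rx$. ∎

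### B. Proof of Theorem 3.2

Take $\|\eta\|=1$, and abbreviate $\mathbb E=\mathbb E_{x_0}$, $V=V(\eta)$, $Q=Q(\eta)$. Write
$$\tilde o=\varphi(o,x_0)=ax_0+e\quad(a\ge0,\ e\in H),\qquad b=\langle\eta,\tilde o\rangle,\qquad p=\operatorname{Re}b.$$
The squared error is $\mathcal E=(1-a)^2+\|e\|^2$. Thus $\mathbb E\mathcal E=M$, $\mathbb Ep^2=V$ and $\mathbb E\|o\|^2=1+M$.

For small $h\in T$, let $x_h=x_0+h$ in Model M and $x_h=(x_0+h)/\|x_0+h\|$ in Model A. With $\Gamma(h)=\mu(x_h)-\mu(x_0)$, the likelihood ratio of $x_h$ to $x_0$ is
$$L_h=\exp\left(\frac{Z\cdot\Gamma(h)}\sigma-\frac{|\Gamma(h)|^2}{2\sigma^2}\right).$$
We have $\varphi(o,x_h)=\lambda_h\tilde o$ with $|\lambda_h|=1$. Here $\lambda_h=\operatorname{sgn}\langle x_0+h,\tilde o\rangle$ whenever this product is nonzero. Put $p_h=\varphi(o,x_h)\cdot\eta=\operatorname{Re}(\lambda_h\bar b)$. Unbiasedness gives $\mathbb E[L_hp_h]=x_h\cdot\eta$.

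For $h=\sigma\eta$ we have $x_h\cdot\eta\ge\sigma/2$, $\mathbb EL_h^2\le C$ and $|p_h|\le|b|$. Since $\mathbb E|b|^2=V(\eta)+V(i\eta)$, the Cauchy-Schwarz inequality proves (3.2).

We turn to (3.1), for which we may assume $M\le1$.

*Step 1: Truncation.* Let $\Omega=\{|Z|\le10\tau\}$, so that $\mathbb P(\Omega^c)\le\sigma^{48}$, and write $\mathbb E'[\,\cdot\,]=\mathbb E[\,\cdot\,;\Omega]$. Put $\varepsilon=1/200$ and $\ell=\kappa\sigma\tau$. Choose the constant $\kappa>0$ so small that $|\Gamma(h)|\le\varepsilon\sigma\tau/11$ for $\|h\|\le2\ell$. For such $h$, on $\Omega$,
$$\sigma^{\varepsilon}\le L_h\le\sigma^{-\varepsilon},\qquad|\partial_h^jL_h|\le C_j(\tau/\sigma)^jL_h.\tag{4.1}$$
Also $\mathbb EL_h^4\le\sigma^{-1}$. Hölder's inequality therefore gives
$$\mathbb E'[L_hp_h]=x_h\cdot\eta+O(\sigma^{11}).\tag{4.2}$$

Define $B=\{a\le2\ell|b|\}$ and $V_B=\mathbb E[p^2;B]$. On $B$ we have $a\le\ell(1+\|o\|^2)$, so
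$$\mathcal E=1+\|o\|^2-2a\ge\tfrac12(1+\|o\|^2)\ge\max\{\tfrac12,|b|\}.$$
Consequently
$$\mathbb E[|b|;B]\le M,\qquad\mathbb E[|p|;B]\le\sqrt{2V_BM}.\tag{4.3}$$

*Step 2: Almost orthogonal outputs have little mass.* We claim that $A:=\mathbb E'[|b|;\,a\le\ell|b|]$ satisfies
$$A\le C\sigma^{-3\varepsilon}\big(\sigma^{-1/4}\sqrt{V_BM}+\sigma^{1/4}M\big)+C\sigma^7.\tag{4.4}$$

Restrict to $h=\zeta\eta$ with $\zeta\in\mathbb C=\mathbb R^2$. Then $\langle x_0+h,\tilde o\rangle=a+\zeta b$. If $b=0$, then $p_h=0$, and such outputs contribute nothing in this step. Otherwise put $\zeta_*=-a/b$. For $\zeta\ne\zeta_*$,
$$p_{\zeta\eta}=|b|\,\Theta(\zeta-\zeta_*),\qquad\Theta(\zeta)=\operatorname{Re}\zeta/|\zeta|.$$
We detect the singularity at $\zeta_*$ with a frequency higher than those present in the likelihood.

Let $\omega=\sigma^{-5/4}$. Fix a smooth $\chi:\mathbb C\to[0,1]$ that equals $1$ for $|\zeta|\le1$ and is supported in $|\zeta|<2$. Put $W(\zeta)=\chi(\zeta/\ell)L_{\zeta\eta}$. For every $N$ there are absolute constants $c_\alpha\in\mathbb C$ such that, uniformly in $\zeta_*$,
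$$\begin{aligned}&\frac{\omega^2}{2\pi i}\int W(\zeta)\Theta(\zeta-\zeta_*)e^{i\omega\operatorname{Re}\zeta}\,d^2\zeta\\&\quad=e^{i\omega\operatorname{Re}\zeta_*}\Big[W(\zeta_*)+\sum_{1\le|\alpha|<N}c_\alpha\omega^{-|\alpha|}\partial^\alpha W(\zeta_*)\Big]+O\big(\omega^{2-N}\|W\|_{C^{N+3}}\big).\end{aligned}\tag{4.5}$$

To prove (4.5), take a smooth $\psi$ that equals $1$ near $0$ and is supported in the disc of radius $1/2$. Multiply $\widehat W(\nu)$ by $\psi(\nu/\omega)$. All nonconstant moments of the corresponding convolution kernel vanish, so $W$ changes by $O(\omega^{-N}\|W\|_{C^N})$ in $L^1$. As $|\Theta|\le1$, this change is covered by the error term.

Since $\Theta=\partial_1|\zeta|$, away from $\nu=0$ we have $\int\Theta(\zeta)e^{i\nu\cdot\zeta}d^2\zeta=2\pi i\,\nu_1/|\nu|^3$ in the sense of distributions. After the modification, the left side of (4.5) is therefore
$$\frac{e^{i\omega\operatorname{Re}\zeta_*}}{(2\pi)^2}\int\widehat W(\nu)\,g(\nu/\omega)\,e^{i\nu\cdot\zeta_*}\,d^2\nu,\qquad g(u)=\frac{\psi(u)(1+u_1)}{((1+u_1)^2+u_2^2)^{3/2}}.$$
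The function $g$ is smooth and compactly supported, and $g(0)=1$. Expand it by Taylor's formula with remainder $O(|u|^N)$, and use $|\widehat W(\nu)|\le C\|W\|_{C^{N+3}}(1+|\nu|)^{-N-3}$. This proves (4.5).

On $\Omega$, (4.1) gives $\|W\|_{C^j}\le C_j\sigma^{-\varepsilon}(\tau/\sigma)^j$. For a large fixed $N$, the error in (4.5) is thus $O(\sigma^8)$. The bracket vanishes off $B$, and the sum over $\alpha$ is $O(\tau\sigma^{1/4-\varepsilon})$. Moreover, on $B$,
$$|b|\,|e^{i\omega\operatorname{Re}\zeta_*}-1|\le\omega|b|\,|\operatorname{Re}\zeta_*|=\omega|\zeta_*|\,|p|\le2\omega\ell\,|p|.$$
So the singularities of different outputs can cancel only at the cost of variance in the direction $\eta$.

Now multiply (4.2) by $\frac{\omega^2}{2\pi i}\chi(\zeta/\ell)e^{i\omega\operatorname{Re}\zeta}$ and integrate over $\zeta$. The right side becomes $O(\sigma^8)$ by repeated integration by parts, because $\omega\ell\ge\sigma^{-1/4}$. With (4.5) and (4.3) we obtain
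$$\mathbb E'[|b|W(\zeta_*)]\le C\tau\sigma^{-\varepsilon}\big(\sigma^{-1/4}\sqrt{V_BM}+\sigma^{1/4}M\big)+C\sigma^8.$$
Finally, $W\ge0$, and $W(\zeta_*)\ge\sigma^\varepsilon$ on $\Omega\cap\{|\zeta_*|\le\ell\}$. This proves (4.4).

*Step 3: An approximate score identity.* Let $v=\mathbb I^\dagger\eta/\|\mathbb I^\dagger\eta\|$. This vector lies in $T$ and does not depend on $\sigma$. The score $\dot L=Z\cdot Dv/\sigma$ satisfies
$$v\cdot\eta\ge c,\qquad(v\cdot\eta)^2=Q\,\mathbb E\dot L^2.$$
Put $r=\sigma^{9/8}$. Choose numbers $\gamma_0,\dots,\gamma_N$ such that $\sum_j\gamma_jP(j)=P'(0)$ for all polynomials $P$ of degree at most $N$. On $\Omega$ we have $L_{jrv}\le2$. For large fixed $N$, (4.1) also gives $r^{-1}\sum_j\gamma_jL_{jrv}=\dot L+O(\sigma^3)$ there. Applying this difference formula to (4.2) yields
$$\mathbb E'[p\dot L]=v\cdot\eta-r^{-1}\sum_j\gamma_j\,\mathbb E'\big[L_{jrv}(p_{jrv}-p)\big]+O(\sigma^3).\tag{4.6}$$

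Let $h=jrv$. If $a\le\ell|b|$, we use $|p_h-p|\le2|b|$. Otherwise $a>0$, and
$$\langle x_0+h,\tilde o\rangle=a(1+\langle h,x_0\rangle)+\langle h,e\rangle,$$
where $\langle h,x_0\rangle$ is real and small. The inequality $|\operatorname{sgn}(1+z)-1|\le2|z|$ gives
$$|p_h-p|\le4\|h\|\,|b|\,\|e\|/a\le4\|h\|\,\mathcal E/\ell.$$
For the last inequality, use $|b|\|e\|/a\le2\|e\|^2$ if $a\ge1/2$. If $a<1/2$, use $|b|/a<1/\ell$ and $\|e\|\le\frac14+\|e\|^2\le\mathcal E$.

The middle term in (4.6) is therefore $O(A/r+M/\ell)$. By (4.3), we also have $\mathbb E'[|p\dot L|;B]\le C(\tau/\sigma)\sqrt{V_BM}$. Inserting (4.4), we get
$$\mathbb E'[p\dot L;B^c]\ge(1-\vartheta)\,v\cdot\eta,\qquad\vartheta=C\big(M/\ell+\sigma^{-7/5}\sqrt{V_BM}+\sigma^3\big).$$

*Step 4: Conclusion.* The Cauchy-Schwarz inequality on $B^c$ gives $V-V_B\ge(1-2\vartheta)Q$. Since $Q\asymp\sigma^2$,
$$2C\sigma^{-7/5}\sqrt{V_BM}\le V_B/Q+C'\sigma^{-4/5}M.$$
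The terms $V_B$ cancel, leaving $V/Q\ge1-CM/\ell-C\sigma^3$. If $M<\sigma^3\ell$, this would give $V\ge Q/2>M$, which is impossible. So the term $\sigma^3$ is absorbed by $M/\ell$, and (3.1) follows. ∎

### C. Proof of Theorem 3.3

For $z\in\mathbb C^m$, let $y\oplus z$ denote $(y_ke^{z_k})_k$ in Model M and $y+z$ in Model A. The data are $\beta(x)\oplus\sigma Z$. In Model M all estimators below satisfy $o(t^2y)=t\,o(y)$ up to phase, for $t\ge0$. It therefore suffices to verify (1.2) on $S$.

The *mean field* of an estimator is $F(x)=\mathbb E_x\varphi(o,x)$. Call a field $F:S\to\mathbb C^n$ *admissible* if it is smooth, $F(e^{it}x)=e^{it}F(x)$, and $\langle F(x),x\rangle$ is real. Put $d=2n+2$. All $C^j$ norms are taken on $S$.

*Step 1: A pilot estimate and a smoothing.* By injectivity, (2.1) and compactness of $S$, the map $xx^*\mapsto\beta(x)$ is a real-analytic embedding for $x\in\mathcal X\setminus\{0\}$. For $y$ near its image, let $\hat x(y)\in\mathcal X$ be the least squares fit, defined up to phase. In Model M use the weights $\beta_k(x_0)^{-2}$.

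The matrix $X(y)=\hat x\hat x^*$ is real-analytic. It extends holomorphically to a complex neighborhood of $\beta(S)$ on which $|\operatorname{tr}X|\asymp|y|$. Fix a smooth cutoff $0\le\chi\le1$ supported in this neighborhood and equal to $1$ near $\beta(S)$. In Model A it has compact support. In Model M the neighborhood is a cone, $X$ and $\chi$ are homogeneous of degrees $1$ and $0$, and we set $\chi(0)=0$.

Let $\Xi$ have a smooth unitarily invariant density supported in the unit ball of $\mathbb C^n$. To *smooth* an output $o$ at scale $\rho$ is to replace it by $o+\rho\|o\|\Xi$. Put $\varphi_\rho(o,x)=\mathbb E\varphi(o+\rho\|o\|\Xi,x)$. For $u,x\in S$,
$$|\partial^j_{u,x}\varphi_\rho(u,x)|\le C_j\rho^{-j}.\tag{4.7}$$
Indeed, derivatives in $u$ fall on the density. Derivatives in $x$ are transferred to $u$ by the identity $\varphi_\rho(u,Ux)=U\varphi_\rho(U^*u,x)$ for unitary $U$. If $s=|\langle x,u\rangle|\ge2\rho$, direct differentiation gives
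$$|\partial_x^j\varphi_\rho|\le C_js^{-j},\qquad|\partial_{u,x}^j(\varphi_\rho-\varphi)|\le C_j\rho\,s^{-j-1}.\tag{4.8}$$

*Step 2: Exact removal of a small bias.*

**Lemma 4.1:** There is $\delta_0>0$ with the following property for small $\sigma$. Suppose an estimator has an admissible mean field $F$ with $\|F-\mathrm{id}\|_{C^d}\le\delta\le\delta_0$. Then there is an unbiased estimator whose second-moment matrix of the error exceeds that of the given one by at most $C\delta I$, at every $x\in S$.

*Proof.* We show that every admissible $F_1$ with $\|F_1-\mathrm{id}\|_{C^d}\le\delta_0$ is the mean field of an estimator with $\mathbb E_x\|o\|^2\le C$. This suffices. Put $t=\delta/\delta_0$ and $F_1=\mathrm{id}-(1-t)(F-\mathrm{id})/t$, and use the new estimator with probability $t$ and the given one otherwise.

Consider the complex cosine transform $\mathcal Tg(x)=\int_S|\langle x,u\rangle|g(u)\,du$, with $du$ the uniform probability measure. Phase-invariant functions on $S$ are sums of harmonics of bidegree $(j,j)$. On these, $\mathcal T$ acts by the scalar
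$$\lambda_j=(n-1)\int_0^1t^{1/2}P_j(t)(1-t)^{n-2}dt=\frac{\Gamma(n)\,\Gamma(3/2)^2}{\Gamma(3/2-j)\,\Gamma(n+j+1/2)}$$
(cf. [11]). Here $P_j$ is the orthogonal polynomial of degree $j$ for the weight $(1-t)^{n-2}$, with $P_j(1)=1$. The first equality is the Funk-Hecke formula, and the second follows from Rodrigues' formula and $j$ integrations by parts. Thus $\lambda_j\ne0$ and $|\lambda_j|\asymp(1+j)^{-n-1}$. By the Sobolev embedding $H^n(S)\subset C^0(S)$, every smooth phase-invariant $h$ satisfies
$$\|\mathcal T^{-1}h\|_{C^0}\le C\|h\|_{C^{d-1}}.\tag{4.9}$$

For real $y$ let $w(y)=\chi(y)X(y)/\sqrt{\operatorname{tr}X(y)}\succeq0$. Put $\bar w(x)=\mathbb E_xw(y)$ on $S$, and extend it homogeneously of degree one. As $\sigma\to0$, differentiation under the expectation shows that $\bar w\to xx^*/\|x\|$ in every $C^j$.

Let a subscript $\nu$ denote coordinates in an orthonormal basis of the Hermitian matrices. The gradients $\nabla\bar w_\nu(x)$ are orthogonal to $ix$, by phase invariance. They span $\{v:v\cdot ix=0\}$, uniformly for small $\sigma$, because they do so in the limit.

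Let $g$ be a bounded phase-invariant function on $S$ with positive semidefinite matrix values. Draw $u$ uniformly from $S$ and output $o=\operatorname{tr}(w(y)g(u))\,u$. Since $\nabla_x|\langle x,u\rangle|=\varphi(u,x)$, the mean field is
$$\sum_\nu\bar w_\nu\nabla\mathcal Tg_\nu.$$
For $g=I/\lambda_0$ this equals $F_0=(\operatorname{tr}\bar w)\,x/\|x\|$, which tends to $\mathrm{id}$ in $C^d$.

Extend $G=F_1-F_0$ homogeneously of degree one, and put $\gamma(x)=G(x)\cdot x$. The field $\nabla\gamma-G$ is orthogonal to $ix$. Let $h(x)$ be the minimum-norm solution of
$$\sum_\nu h_\nu\nabla\bar w_\nu=\nabla\gamma-G.$$
It is smooth, phase invariant and homogeneous of degree one, and $\|h\|_{C^{d-1}}\le C\|G\|_{C^d}$. Taking the product with $x$ and using Euler's identity gives $\sum h_\nu\bar w_\nu=\gamma$. Differentiating this gives $\sum\bar w_\nu\nabla h_\nu=G$.

Hence $g=I/\lambda_0+\mathcal T^{-1}h$ produces the mean field $F_1$. By (4.9), $g$ is bounded and positive semidefinite when $\delta_0$ and $\sigma$ are small. ∎

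*Step 3: The estimator for part 1.* Put $\rho=\sigma^{4d+1+2q}$ and $\ell=K\sigma\tau$, where $K$ is a large constant chosen below. Distances on $S$ are taken modulo phase.

Choose $O(\ell^{-2n})$ centers $x_\alpha\in S$, including $x_0$, with boundedly many in any ball of radius $\ell$. Choose them together with a smooth phase-invariant partition of unity $(\chi_\alpha)$ such that:

- $\chi_\alpha$ is supported within distance $\ell/4$ of $x_\alpha$;
- $\|\chi_\alpha\|_{C^j}\le C_j\ell^{-j}$;
- $\chi_0=1$ within distance $\ell/8$ of $x_0$.

For each $\alpha$ choose an orthonormal basis $(u_j^\alpha)$ with $\langle x_\alpha,u_1^\alpha\rangle>0$ and $\langle x_\alpha,u^\alpha_j\rangle=\ell$ for $j\ge2$. For $\alpha=0$ choose it inside $\mathbb Rx_0\oplus i\Lambda$. This is possible because that space has real dimension $n$ and the Hermitian product is real on it. Then $u_j^0\cdot\eta=0$ for all $\eta\in\Lambda$.

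Let $Z',Z''$ be further independent standard Gaussian vectors in $\mathbb R^m$. Following [9] and [10], form
$$y^+=y\oplus\sigma Z',\qquad y^-=y\oplus\sigma(-Z'+i\sqrt2Z'').$$
Then $y^\pm=\beta(x)\oplus z^\pm$, where $z^+$ and $z^-$ are independent and $z^-$ is a circular complex Gaussian vector.

For $u\in S$ put $g_u=u^*Xu$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes below $1/32$ and equals $1$ above $1/16$. We estimate $|\langle x,u\rangle|$ by
$$\hat s_u=\chi\cdot\psi\!\left(\frac{\operatorname{Re}g_u}{\ell^2|\operatorname{tr}X|}\right)\operatorname{Re}\sqrt{g_u}\ \ge0,$$
evaluated at $y^-$ with the principal square root. The estimator is defined as follows.

1. Select $\alpha$ with probability $\chi(y^+)\chi_\alpha(\hat x(y^+)/\|\hat x(y^+)\|)$.
2. Put $\hat s=\sum_j\hat s_{u_j^\alpha}$, and select $J=j$ with probability $\hat s_{u_j^\alpha}/\hat s$.
3. Output $o=\hat s\,(u_J^\alpha+\rho\,\Xi)$.

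If no $\alpha$ is selected, or if $\hat s=0$, the output is $0$. Let $\pi_\alpha(x)$ be the probability of selecting $\alpha$, and let $\bar s_u(x)=\mathbb E_x\hat s_u$. By independence, the mean field is
$$F(x)=\sum_\alpha\pi_\alpha(x)\sum_j\bar s_{u_j^\alpha}(x)\,\varphi_\rho(u_j^\alpha,x).\tag{4.10}$$
It is admissible. Differentiating under the expectation shows that $\pi_\alpha$ and $\bar s_u$ have $C^j$ norms $O(\sigma^{-2j})$. Each moment of $\hat s_u$ is bounded uniformly in $x,u\in S$.

*Step 4: Analysis of this estimator.* Let $\Omega=\{|z^+|\le\epsilon\ell,\ |z^-|\le\epsilon\ell\}$, with $\epsilon>0$ a small constant independent of $K$. This event does not depend on $x$. Fix $N$ such that $\sigma^{N-2n}\le\rho^{2d}$, and then choose $K$ such that $\mathbb P(\Omega^c)\le\sigma^{2N}$.

Call $\alpha$ *near* $x$ if $x_\alpha$ is within distance $\ell/2$ of $x$, and *far* otherwise. On $\Omega$, the normalized pilot is within $\ell/8$ of $x$. So a near index is selected, and for $x=x_0$ this index is $0$. For far indices, the Cauchy-Schwarz inequality gives $|\partial^j\pi_\alpha(x)|\le C_j\sigma^{N-j}$.

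Let $\alpha$ be near $x$, and put $u=u_j^\alpha$ and $s=|\langle x,u\rangle|$. Then $s\ge\ell/2$, and $s\le3\ell/2$ if $j\ge2$. The function $f(z)=g_u(\beta(x)\oplus z)$ is holomorphic and bounded on a fixed ball. For real $z$ it equals $|\langle\hat x,u\rangle|^2$, so $f(0)=s^2$ and $|\nabla f(0)|\le Cs$. Therefore, for $|z|\le\epsilon\ell$,
$$|f(z)-s^2|\le C(s|z|+|z|^2)\le s^2/2.$$
When $|z^-|\le\epsilon\ell$, it follows that $\hat s_u=\operatorname{Re}\sqrt{f(z^-)}$ and $|\hat s_u-s|\le C\ell$. The function $\sqrt f$ is holomorphic on this ball, and $z^-$ is circular. The mean value property gives
$$\bar s_u(x)=s+O(\sigma^N).$$

Insert this in (4.10). By (1.1) and (4.8),
$$\|F-\mathrm{id}\|_{C^0}\le C(\rho/\ell+\sigma^N)\le C\rho/\sigma.$$
Using (4.8) for near indices and (4.7) for far indices, we also have
$$\|F\|_{C^{2d}}\le C\sigma^{-4d}+C\sigma^{N-2n}\rho^{-2d}\le C\sigma^{-4d}.$$
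The interpolation inequality $\|G\|_{C^d}^2\le C\|G\|_{C^0}\|G\|_{C^{2d}}$ now gives $\|F-\mathrm{id}\|_{C^d}\le C\sigma^q$.

On $\Omega$ we have $\|o\|\le1+C\ell$. Hence, on $S$,
$$\mathrm{MSE}(x)=\mathbb E_x\|o\|^2-2F(x)\cdot x+1\le C\ell.$$
At $x=x_0$, on $\Omega$, we have $\varphi(o,x_0)=\hat s\,u_J^0+O(\rho/\ell)$. For unit $\eta\in\Lambda$, the second moment of $\varphi(o,x_0)\cdot\eta$ is thus $O(\rho^2/\ell^2+\sigma^N)=O(\sigma^q)$. Lemma 4.1 with $\delta=C\sigma^q$ completes the proof of part 1.

*Step 5: Part 2.* We first construct an unbiased estimator that is efficient at $x_0$. For small real $z$ let $\Phi(x,z)=\varphi(\hat x(\beta(x)\oplus z),x)$. This function is smooth, and $\Phi(x,0)=x$. Linearizing the least squares problem gives $\Phi_z(x_0,0)=D^\dagger$.

The field $b(x)=\frac12\sum_k\partial_{z_k}^2\Phi(x,0)$ is admissible. Extend it homogeneously of degree one. Take $o=\chi(y)(\hat x-\sigma^2b(\hat x))$ and smooth it at scale $\rho=\sigma^4$.

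For small $t$ we have $\varphi(x-tb(x),x)=x-tb(x)$. On the event $|Z|\le\sigma^{-1/2}$, Taylor's formula therefore expresses the aligned output, in $C^d$, as
$$x+\sigma\Phi_zZ+\sigma^2\big(\tfrac12\Phi_{zz}[Z,Z]-b(x)\big)+\sigma^3P_x(Z)+O\big(\sigma^4(1+|Z|)^4\big),$$
where $P_x$ is an odd polynomial. The complementary event has probability at most $e^{-c/\sigma}$. There, after averaging over $\Xi$, (4.7) bounds the derivatives up to order $d$ by $C\rho^{-d}e^{C|Z|}$. Its contribution is smaller than every power of $\sigma$.

So the mean field is $\mathrm{id}+O(\sigma^4)$ in $C^d$, and the second-moment matrix of the error is $\sigma^2\Phi_z\Phi_z^T+O(\sigma^4)$. At $x_0$ the leading term is $\mathbb I^\dagger$. Lemma 4.1 gives an unbiased estimator with
$$\sup_S\mathrm{MSE}\le C\sigma^2,\qquad V(\eta)\le(1+C\sigma^2)Q(\eta)\quad(\eta\in H).$$
Use this estimator with probability $1-\theta$, and the estimator of part 1 with $q=4$ with probability $\theta$. The mixture is unbiased, and its covariance is the corresponding mixture of the two covariances. This proves part 2. ∎

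### D. Proof of Corollary 3.4

The upper bound follows from (3.1) and $V\ge0$. For the lower bound, choose a Lagrangian subspace containing $\eta$, and let $C_1$ be the constant in part 2 of Theorem 3.3. For $R\ge2C_1\sigma^2$ take $\theta=\min\{1,R/(2C_1\sigma\tau)\}$. The resulting estimator has $\sup_S\mathrm{MSE}\le R$. Since $\theta\ge\sigma/\tau$, its relative deficit is at least $\theta-C_1\sigma^2\ge\theta/2$. ∎

## V. Conclusion

The dependence on the estimator in the oracle bound of [1] cannot be removed, even for exactly unbiased and uniformly consistent estimators. In the two models studied here, and in directions orthogonal to the signal, its worst-case effect is governed by the mean square error. The pseudoinverse bound holds asymptotically for all unbiased estimators within an error budget $R\ge C\sigma^2$ if and only if $R=o(\sigma\sqrt{\log(1/\sigma)})$.

The frame and the signal are fixed throughout, the estimators of Theorem 3.3 are tailored to $x_0$, and the constants are not optimized. We have not determined whether (3.1) extends to directions with a component along the signal.

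## References

[1] R. Balan, D. Bekkerman, *The Cramer-Rao Lower Bound in the Phase Retrieval Problem*, Proceedings of SampTA 2019.

[2] A.S. Bandeira, J. Cahill, D.G. Mixon, A.A. Nelson, *Saving phase: Injectivity and stability for phase retrieval*, Appl. Comput. Harmon. Anal. **37** (2014), 106–125.

[3] R. Balan, *Frames and Phaseless Reconstruction*, Proc. Sympos. Appl. Math., AMS, 2016; arXiv:1601.03425.

[4] C. Qian, N.D. Sidiropoulos, K. Huang, L. Huang, H.C. So, *Phase retrieval using feasible point pursuit: Algorithms and Cramér-Rao bound*, IEEE Trans. Signal Process. **64** (2016), 5282–5296.

[5] S.T. Smith, *Covariance, subspace, and intrinsic Cramér-Rao bounds*, IEEE Trans. Signal Process. **53** (2005), 1610–1630.

[6] N. Boumal, *On intrinsic Cramér-Rao bounds for Riemannian submanifolds and quotient manifolds*, IEEE Trans. Signal Process. **61** (2013), 1809–1821.

[7] N. Boumal, A. Singer, P.-A. Absil, V.D. Blondel, *Cramér-Rao bounds for synchronization of rotations*, arXiv:1211.1621.

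[8] M. Amir, S. Ghosh, *On Higher-Order Geometric Refinements of Classical Covariance Asymptotics: An Approach via Intrinsic and Extrinsic Information Geometry*, arXiv:2604.12725.

[9] J. Leiner, B. Duan, L. Wasserman, A. Ramdas, *Data fission: splitting a single data point*, J. Amer. Statist. Assoc. **120** (2025).

[10] L.A. Stefanski, *Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models*, Comm. Statist. Theory Methods **18** (1989), 4335–4358.

[11] G. Ólafsson, A. Pasquale, B. Rubin, *Analytic and Group-Theoretic Aspects of the Cosine Transform*, arXiv:1209.1822.
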